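# A Min–Max Formula for the Wall-Clock Complexity of Multi-Fidelity Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth convex function on $\mathbb R^d$ from values supplied by an arbitrary menu of simulators. Each simulator has a bias bound, a noise level and a price, and biases may depend on the history of the run. Let $\kappa$ be the effective condition number and $\bar c(\Delta)$ the price of one value with error $\Delta$. We show that the wall-clock time needed for accuracy $\varepsilon$ is governed by
$$d\,\min_k\ \max_{1\le j\le k}\ j\,\bar c\Big(\frac{\varepsilon\sqrt{jk}}{\kappa\sqrt d}\Big).$$
A multilevel method attains the minimum over $k\in[\sqrt\kappa,\kappa]$. The minimum over $k\in[1,\kappa]$ is a lower bound for all randomized methods making at most $d^2/\mathrm{polylog}$ finite-precision calls. Both bounds hold up to logarithmic factors in the time and in the error levels. The two minima coincide if no simulator is extremely accurate, or if $\Delta\bar c(\Delta)$ is non-increasing.

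For such methods and $d\ge\kappa\cdot\mathrm{polylog}$, we find the optimal time with $J$ fidelity levels priced at $\delta^{-\gamma}$ whenever $\gamma\ge\gamma_J$, where $\gamma_1=2$, $\gamma_2=\sqrt5-1$ and $\gamma_J\downarrow1$. For every $\gamma>0$, constant fidelity loses a power of $\kappa$. The exact exponent for $J\ge2$ and $\gamma<\gamma_J$ remains open.

## 1 Introduction

An objective computed by simulation can usually be evaluated in several ways: on coarse or fine meshes, with short or long Monte Carlo runs, with loose or tight inner solvers. The choice determines both the error of a value and the time spent on it.

Suvorikova et al. [1] proposed to judge zeroth-order (ZO) methods by this total time, extending the first-order study [2]. Suppose that error $\delta$ costs $\delta^{-\gamma}$ and that calls are made one after another. Their finite-difference methods then solve strongly convex problems in time $\tilde O(d^{1+\gamma}\varepsilon^{-\gamma}\kappa^{\min\{1+\gamma,\,(1+3\gamma)/2\}})$. Within these bounds, acceleration stops paying at $\gamma=1$, and varying the fidelity gains only logarithmic factors.

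These conclusions compare upper bounds for particular methods. They do not say how much time the problem itself requires, or which simulators are worth paying for. The trade-off between accuracy and the number of calls is also raised in the survey [3].

Earlier ZO lower bounds address one kind of error at a time. Exact values require $\Omega(d\min\{d,\sqrt\kappa\})$ calls [4]. The largest tolerable bounded error is of order $\varepsilon/\sqrt{\kappa d}$ in high dimension [5, 6]. Centered noise is treated in [7, 8]. For inexact *gradients*, multilevel Monte Carlo [11, 12] is known to reduce the cost [9, 10], and it is optimal for $\gamma>2$ [9].

*We give a single formula covering any collection of biased and noisy value simulators.* **The contributions are the following.**

- **A lower bound for every menu** (Thm. 1). It allows history-dependent biases, and applies to all randomized methods that make a subquadratic number of finite-precision calls, however they choose their fidelities.
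- **A matching method** (Thm. 2). The bounds agree up to logarithms under either condition of Prop. 3.
- **The value of additional fidelities** (Cor. 4 and 5). For subquadratic methods in high dimension, we determine how many accurate calls a free coarse simulator saves. We also find the optimal time with $J$ levels when $\gamma\ge\gamma_J$.
- **Bias and noise together** (Cor. 6). For one simulator with tolerable bias, we determine the number of calls up to logarithms, as long as it is below $d^2$.

**Paper organization.** Sec. 2 gives the model and the main theorems, and Sec. 3 explains the lower bound. Sec. 4 and 5 apply the formula to adversarial and mixed noise. Sec. 6 lists the limitations. The proofs are in the appendix.

**Notations.** Norms are Euclidean for vectors and operator norms for matrices. We write $\|v\|_K^2=v^\top Kv$, and $P_E$ for the orthogonal projection onto $E$. The letter $C$ denotes universal constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of the logarithm $\ell$ defined below, with exponents that may depend on $\gamma$.

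## 2 Wall-clock complexity

Let $\mathcal F$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$ that have a minimizer of norm at most $R$. We allow $\mu=0$. Put
$$\kappa=\min\Big\{\frac L\mu,\frac{LR^2}\varepsilon\Big\},\qquad \delta_*=\frac{\varepsilon}{\kappa\sqrt d}.$$
Throughout, $d$ and $\kappa$ exceed a universal constant. The parameter $\ell$ is any number with $\ell\ge\log(dLR^2/\varepsilon)$, and equals this logarithm unless stated otherwise.

**Definition 1 (Simulators).** A *simulator* is a triple $(\delta,\sigma,c)$ of nonnegative numbers. A call at $x\in\mathbb R^d$ costs $c$ and returns
$$f(x)+b+\sigma\zeta,\qquad |b|\le\delta .$$
The oracle chooses $b$ knowing $f$, the current call and all earlier calls and answers, and it may use private randomness. The noise $\zeta\sim N(0,1)$ is drawn afterwards. A *menu* is a set of simulators.

The cases $\sigma=0$ and $\delta=0$ are adversarial and centered stochastic noise. History-dependent biases, also allowed in [8], arise from warm starts and caching. The finite-difference guarantees of [1] use only the bound on $|b|$, so they hold for such biases.

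**Definition 2 (Methods).** A randomized method chooses points and simulators adaptively. It is *successful in time $T$* if it spends at most $T$ on every run and, for every $f\in\mathcal F$ and every oracle, outputs $\hat x$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$. It is *subquadratic* if it never makes more than $d^2/\ell^2$ calls.

### 2.1 The min–max formula

Repetition reduces noise but not bias. The price of a value with error of order $\Delta$ is therefore
$$\bar c(\Delta)=\min\big\{c\max\{1,\sigma^2/\Delta^2\}:\ (\delta,\sigma,c)\text{ in the menu},\ \delta\le\Delta\big\}.$$
We set $\min\emptyset=\infty$ and assume that the minimum is otherwise attained, as it is for finite menus and for power laws. Define
$$\Phi_a(k)=d\sup_{1\le j\le k}\ j\,\bar c\big(a\delta_*\sqrt{jk}\big).$$

**Theorem 1 (Lower bound).** *Suppose that every simulator satisfies $\max\{\delta,\sigma\}\ge\varepsilon e^{-\ell}$. If a subquadratic method is successful in time $T$, then*
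$$T\ \ge\ \ell^{-17}\inf_{1\le k\le\kappa}\Phi_{\ell^3}(k).$$

**Theorem 2 (Upper bound).** *There is a universal $a_0\in(0,1)$ such that, for every $k\in[\sqrt\kappa,\kappa]$ with $\Phi_{a_0}(k)<\infty$, some method is successful in time*
$$C\ell^3\,\Phi_{a_0}(k).$$
*It makes at most $C\ell^3d\,\big(k+\sigma_{\max}^2/(k\delta_*^2)\big)$ calls, where $\sigma_{\max}$ is the largest noise level in the menu. In particular, it is subquadratic if $d\ge\kappa\ell^6$ and $\sigma_{\max}\le\varepsilon\kappa^{-3/4}\ell^{-3}$.*

Apart from logarithms, the theorems differ only in the range of $k$.

**Proposition 3 (When the ranges agree).** *Let $a>0$. The infimum of $\Phi_a$ over $[1,\kappa]$ equals its infimum over $[\sqrt\kappa,\kappa]$ in each of the following cases.*

1. *Every simulator has $\delta\ge a\kappa^{1/4}\delta_*$ or $\sigma\ge a\kappa^{1/2}\delta_*$.*
2. *The function $\Delta\bar c(\Delta)$ is non-increasing on $[a\delta_*,a\kappa\delta_*]$. In this case $k=\kappa$ is optimal.*

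**Reading the formula.** The parameter $k$ encodes the finite-difference radius $h\asymp\sqrt{k\varepsilon/(\kappa L)}$. At this radius, curvature perturbs a gradient estimate by $\sqrt k$ times the accuracy that optimization requires, so $k$ estimates must be averaged. A value error $\delta_*\sqrt{jk}$ perturbs the estimate by $\sqrt j$ times that accuracy, so about $j$ better estimates are needed to correct it. Each estimate takes $2d$ values. The smoothing error forces $k\le\kappa$, and an accelerated method needs $\sqrt\kappa$ estimates in any case.

## 3 From fidelities to length scales

Theorem 1 says that no subquadratic method escapes this accounting. Its proof has three ingredients.

**(i) Hidden flat directions.** Near its minimum, the hard objective is a well-conditioned function of $(Wx,\nu x)$, where $\nu\asymp\kappa^{-1/2}$ and $W$ is a hidden Gaussian matrix. Minimizing it requires learning a linear term of slope $\nu$. A hidden matrix plays a related role in [7]. A counting argument in the spirit of [14] shows that a subquadratic method finds few directions close to $\ker W$.

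**(ii) Camouflage.** A Gaussian field with length scale $h$ and amplitude $h^2/\sqrt d$ has a Hessian of logarithmic size. A small multiple of it can therefore be added without destroying convexity. Lemma 8 shows that a sum of such fields hides any smooth function, at an information cost linear in the number of calls, wherever the calls are placed. The lemma builds on the rank argument in Vybíral's variant of the Schur product theorem [13].

**(iii) Withholding one scale at a time.** The oracle splits the linear term into components at dyadic length scales, while the calls arrive. If $T$ is below the bound, then each scale has an error level at which the method can afford only a few calls. Those calls see the component together with its camouflage. All coarser calls see neither.

## 4 Adversarial noise

In this section all simulators have $\sigma=0$, all methods are subquadratic, and $d\ge\kappa\ell^6$.

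### 4.1 An accurate simulator and a free one

**Corollary 4.** *Let one simulator have price $1$ and bias bound $\delta_1\in[\kappa^{1/4}\delta_*,\,a_0\kappa^{1/2}\delta_*]$. Let a second one be free, with bias bound $\delta_2>\ell^3\kappa^{1/2}\delta_*$. The optimal number of calls to the first is*
$$\tilde\Theta\Big(\frac{d^2\kappa}{\varepsilon^2}\min\{\kappa\delta_1^2,\ \delta_2^2\}\Big).$$

**Take-away message.** In this range, and up to logarithms, the coarse simulator helps only if its error is less than $\sqrt\kappa$ times that of the accurate one. It then saves a factor $\kappa\delta_1^2/\delta_2^2$.

### 4.2 The number of fidelity levels

Fix $\gamma>0$, let error $\delta$ cost $\delta^{-\gamma}$, and take $\ell=(1+1/\gamma)\log(dLR^2/\varepsilon)$. Let $T_J$ be the optimal time over all menus of at most $J$ levels. Put
$$\Gamma_J=\sum_{i=0}^{J-1}(\gamma/2)^i,$$
and let $\gamma_J$ be the value of $\gamma$ at which $\gamma\Gamma_J=2$. Thus $\gamma_1=2$, $\gamma_2=\sqrt5-1$, and $\gamma_J$ decreases to $1$.

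**Corollary 5.** *Uniformly in $J$,*
$$T_J=\tilde\Theta\big(d^{1+\gamma/2}\varepsilon^{-\gamma}\,\kappa^{\gamma/2+1/\Gamma_J}\big)\qquad\text{if }\gamma\ge\gamma_J,$$
$$T_J=\tilde O\big(d^{1+\gamma/2}\varepsilon^{-\gamma}\,\kappa^{3\gamma/4+1/(2\Gamma_J)}\big)\qquad\text{if }\gamma<\gamma_J.$$
*For $J=1$ the second bound is also tight. If all levels are available and $\gamma\ge1$, the optimal exponent of $\kappa$ is $\max\{1,\gamma/2\}$.*

**Remark.** For $\gamma<2$ and $d^{1-\gamma/2}\ge\kappa^4\ell^3$, Corollary 5 holds for all methods, subquadratic or not (Appx. D).

**Take-away message.** The threshold at which acceleration stops paying depends on the number of fidelities. For $\gamma\ge\gamma_J$, it is optimal to compute about $\kappa$ gradient estimates, as gradient descent does. For $\gamma<\gamma_J$, using about $\sqrt\kappa$ estimates beats that design by a power of $\kappa$. With constant fidelity the threshold is $2$, and the value $1$ found in [1] appears as the limit of many levels.

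Since $\Gamma_2>\Gamma_1$, two levels beat one by a power of $\kappa$ for every $\gamma>0$. For $\gamma>1$, no fixed number of levels is optimal. If also $\gamma\ne2$, the exponent of the loss decays geometrically in $J$, so $O(\log\log\kappa)$ levels suffice.

## 5 Bias and stochastic noise together

**Corollary 6.** *Consider one simulator with $\delta\le a_0\varepsilon/\sqrt{\kappa d}$ and any $\sigma\ge0$, and put*
$$\mathcal N=d\sqrt\kappa+\frac{d^2\kappa^2\delta^2}{\varepsilon^2}+\frac{d^{3/2}\kappa\sigma}{\varepsilon}+\frac{d^2\kappa\sigma^2}{\varepsilon^2}.$$
*Some successful method makes $\tilde O(\mathcal N)$ calls. Every successful method needs $\tilde\Omega(\min\{\mathcal N,d^2\})$ calls.*

The lower bound $d\sqrt\kappa$ is taken from [4], and lower bounds of the form of the last term appear in [7, 8]. The two middle terms come from the camouflage.

**Take-away message.** Let $d\ge\kappa$. Up to logarithms, the accelerated count $d\sqrt\kappa$ survives centered noise up to $\varepsilon\kappa^{-1/2}d^{-1/2}$, but history-dependent bias only up to $\varepsilon\kappa^{-3/4}d^{-1/2}$. For such biases, no method is optimal both in the number of calls and in the tolerated error.

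## 6 Discussion and limitations

**Discussion.** Under the conditions of Prop. 3, designing a multi-fidelity method reduces to choosing one number, the finite-difference radius. The menu matters only through the function $\bar c$. The multilevel allocation, with a number of calls quadratic in the error level, is forced by the problem.

**Limitations.**

1. The bounds can fail to match when extremely accurate simulators are cheap. In particular, we do not determine $T_J$ for $J\ge2$ and $\gamma<\gamma_J$, nor the optimal time with unrestricted levels for $\gamma<1$.
2. The lower bound uses history-dependent biases. We do not prove it for biases that are a fixed function of the point. Theorem 2 covers both kinds.
3. Theorem 1 concerns subquadratic methods and finite precision.
4. Logarithmic factors enter the error levels as well as the time. A simulator that lies within such a factor of a threshold is not classified.

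**Future work.** The main open problem is the range $\gamma<1$. Higher-order smoothness and constraints are also not treated here.

## A Proof of Theorem 2

The method combines random-frame differences [8], randomized telescoping [12, 9] and accelerated stochastic descent [17]. Write $a=a_0$ and set
$$\bar\mu=L/\kappa,\qquad h^2=\frac{ak\varepsilon}{\kappa L},\qquad \Delta_j=a\delta_*\sqrt{jk}.$$
The *levels* are $j=1,4,\dots,\bar k$, where $\bar k$ is the largest power of $4$ not exceeding $k$. There are at most $\ell$ of them.

A *level-$j$ value* is the average of $\lceil\max\{1,\sigma^2/\Delta_j^2\}\rceil$ calls to a simulator attaining $\bar c(\Delta_j)$. It costs at most $2\bar c(\Delta_j)$. Its mean squared error, given the past, is at most $4\Delta_j^2$.

**Step 1: one frame.** Let $f_h$ be the average of $f$ over balls of radius $h$. It is $L$-smooth and $\mu$-strongly convex, and $f\le f_h\le f+Lh^2/2$. At a point $y$, draw a uniformly random orthonormal basis $u_1,\dots,u_d$ and put
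$$G=\sum_{i=1}^d\frac{f(y+hu_i)-f(y-hu_i)}{2h}\,u_i .$$
Then $\mathbb EG=\nabla f_h(y)$, by the identity in [16].

The function $u\mapsto\frac{f(y+hu)-f(y-hu)}{2h}-\langle\nabla f(y),u\rangle$ is odd, and its gradient has norm at most $Lh$ on the unit sphere. The Poincaré inequality on the sphere gives
$$\mathbb E\|G-\nabla f_h(y)\|^2\le\mathbb E\|G-\nabla f(y)\|^2\le\tfrac d{d-1}L^2h^2\le2ak\bar\mu\varepsilon .$$
Let $g_j=G+e_j$ be the same sum computed from level-$j$ values. Given the past,
$$\mathbb E\|e_j\|^2\le4d\Delta_j^2/h^2=4aj\bar\mu\varepsilon.$$

**Step 2: combining levels.** Keep the frame fixed and compute $g_{\bar k}$. After computing $g_j$ with $j>1$, toss a fresh coin and go on to level $j/4$ with probability $1/4$. Let $w_j=\bar k/j$ if level $j$ is reached, and $w_j=0$ otherwise. Define
$$\hat g=g_{\bar k}+\sum_{j<\bar k}w_j(g_j-g_{4j})=G+w_1e_1+\sum_{j>1}(w_j-w_{j/4})e_j .$$
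Each coin is tossed after $e_j$ is fixed. The terms of the last sum are therefore martingale differences, whatever the oracle does. Each has second moment at most $12ak\bar\mu\varepsilon$. Moreover,
$$\mathbb E\|w_1e_1\|\le2\sqrt{a\bar\mu\varepsilon},\qquad \mathbb E\|w_1e_1\|^2\le4ak\bar\mu\varepsilon.$$
Thus, given the past, $\hat g-\nabla f_h(y)$ has mean of norm at most $2\sqrt{a\bar\mu\varepsilon}$ and second moment at most $Ca\ell k\bar\mu\varepsilon$.

Average $B=\lceil\ell k/\sqrt\kappa\rceil$ consecutive estimates at $y$, and call the error of the average $e$. Splitting each error into its conditional mean and a martingale difference gives
$$\|\mathbb Ee\|^2\le4a\bar\mu\varepsilon,\qquad\mathbb E\|e\|^2\le Ca\sqrt\kappa\,\bar\mu\varepsilon. \tag{1}$$

**Step 3: descent.** The function $F=f_h+\frac{\varepsilon}{100R^2}\|\cdot\|^2$ is $L'$-smooth and $\alpha$-strongly convex, with $L'=2L$ and $\alpha=\bar\mu/50$. Let $x^\circ$ be its minimizer and $\omega=\sqrt{\alpha/(2L')}$. Starting from $x=z=0$, iterate
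$$y=\frac{x+\omega z}{1+\omega},\qquad w=(1-\omega)z+\omega y,\qquad x^+=y-\frac g{L'},\qquad z^+=w-\frac\omega\alpha g,$$
where $g=\nabla F(y)+e$ is obtained from Step 2. Let $V=F(x)-F(x^\circ)+\frac\alpha2\|z-x^\circ\|^2$. Smoothness and expansion of the square give
$$F(x^+)\le F(y)-\frac{\|\nabla F(y)\|^2-\|e\|^2}{2L'},$$
$$\tfrac\alpha2\|z^+-x^\circ\|^2\le\tfrac\alpha2\|w-x^\circ\|^2-\omega\langle g,w-x^\circ\rangle+\frac{\|\nabla F(y)\|^2+\|e\|^2}{2L'} .$$
Since $\omega(w-x^\circ)=(1-\omega)(y-x)+\omega(y-x^\circ)$, strong convexity gives
$$F(y)-\omega\langle\nabla F(y),w-x^\circ\rangle\le(1-\omega)F(x)+\omega F(x^\circ)-\tfrac{\omega\alpha}2\|y-x^\circ\|^2 .$$
Adding these and using $\|w-x^\circ\|^2\le(1-\omega)\|z-x^\circ\|^2+\omega\|y-x^\circ\|^2$, we obtain
$$V^+\le(1-\omega)V-\omega\langle e,w-x^\circ\rangle+\|e\|^2/L' .$$
The point $w$ is a convex combination of $x$ and $z$, so $\frac\alpha2\|w-x^\circ\|^2\le V$. By (1) and Young's inequality,
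$$\mathbb EV^+\le(1-\omega/2)\,\mathbb EV+Ca\omega\varepsilon .$$
Initially $V\le2LR^2$. After $K=\lceil C\ell\sqrt\kappa\rceil$ iterations, if $a$ is small enough,
$$\mathbb Ef(x)-f^*\le\mathbb EV+Lh^2/2+\varepsilon/100\le\varepsilon/10 .$$

**Step 4: accounting.** The expected number of level-$j$ values is $2dKBj/\bar k\le C\ell^2dj$. Summing over levels, the expected time and the expected number of calls satisfy the bounds of the theorem. Stop the method if either would exceed ten times its bound. By Markov's inequality, the total failure probability is at most $3/10$. ∎

## B Three lemmas

In this appendix $z_1,\dots,z_n\in\mathbb R^D$ and $n\le e^{2\ell}$. Put $r_i=2^{-i}$, $i_*=\lceil3\ell\rceil$ and $r_*=r_{i_*}$. Let $K_i$ be the matrix with entries $\exp(-\|z_t-z_{t'}\|^2/(4r_i^2))$.

The first lemma is a smooth version of first-come ball carving [15]. Later points do not change the weights at earlier ones, which lets the oracle work online.

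**Lemma 7 (Online partition of unity).** *For each $h>0$ there are $C^2$ functions $\pi_1,\dots,\pi_n\ge0$ on $\mathbb R^D$ with the following properties.*

1. *$\pi_i$ depends only on $z_1,\dots,z_i$, and vanishes where $\|z-z_i\|\ge h$.*
2. *$\sum_{i\le t}\pi_i(z_t)=1$, and $\pi_i(z_t)=0$ for $i>t$.*
3. *Everywhere, $\sum_i\pi_i\le1$, $\ \sum_i\|\nabla\pi_i\|\le C\ell/h$ and $\sum_i\|\nabla^2\pi_i\|\le C\ell^2/h^2$.*

*Proof.* Let $p=\lceil2\ell\rceil+2$ and $\psi(v)=1-(1-v)_+^3$. Set
$$\varphi_i(z)=\big(1-\|z-z_i\|^2/h^2\big)_+^p,\qquad\Lambda_i=\sum_{i'\le i}\varphi_{i'},\qquad\pi_i=\psi(\Lambda_i)-\psi(\Lambda_{i-1}).$$
Property 1 is immediate, and property 2 follows from $\Lambda_t(z_t)\ge1$. Also $\sum_i\pi_i=\psi(\Lambda_n)\le1$.

Fix $z$. If $\Lambda_{i-1}(z)\ge1$, the first two derivatives of $\pi_i$ vanish at $z$. The remaining indices form an initial segment on which $\sum\varphi_i(z)\le2$.

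For $v\in[0,1]$ we have $v^{p-2}\le e^2v^p+e^{-(p-2)}$. Hence
$$h\|\nabla\varphi_i\|\le C\ell(\varphi_i+1/n),\qquad h^2\|\nabla^2\varphi_i\|\le C\ell^2(\varphi_i+1/n).$$
On the segment, it follows that $\|\nabla\Lambda_i\|\le C\ell/h$ and $\|\nabla^2\Lambda_i\|\le C\ell^2/h^2$. Since $\psi'$ and $\psi''$ are bounded and Lipschitz on $[0,\infty)$, the chain rule gives
$$h\|\nabla\pi_i\|\le C\ell(\varphi_i+1/n),\qquad h^2\|\nabla^2\pi_i\|\le C\ell^2(\varphi_i+1/n).$$
Summing over the segment proves property 3. ∎

**Lemma 8 (Camouflage).** *Let $h=r_s$ with $0\le s\le i_*$. Let $u\in C^2(\mathbb R^D)$ satisfy $|u|\le Hh^2$ and $\|\nabla^2u\|\le H$. Then, for every $A\subseteq\{1,\dots,n\}$ and $v\in\mathbb R^n$,*
$$\Big|\sum_tv_tu(z_t)\Big|\le CH\ell\Big(\sqrt{|A|}\sum_{i=s}^{i_*}r_i^2\|v\|_{K_i}+h^2\sum_{t\notin A}|v_t|+r_*^2\sum_t|v_t|\Big).$$

*Proof.* Let $g\sim N(0,\mathrm{Id}_D)$ and write $\mathsf S_rV(z)=\mathbb EV(z+rg)$.

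**Step 1: smoothed bounded functions.** We claim that every bounded measurable $V$ satisfies
$$\Big|\sum_tv_t\,\mathsf S_{r_i}V(z_t)\Big|\le\|V\|_\infty\Big(\sqrt{2|A|}\,\|v\|_{K_i}+\sum_{t\notin A}|v_t|\Big). \tag{2}$$
Let $\phi_t\in L^2(\mathbb R^D)$ be the square root of the density of $N(z_t,r_i^2\mathrm{Id})$. Then $\langle\phi_t,\phi_{t'}\rangle^2=(K_i)_{tt'}$. So the operator $O=\sum_tv_t\,\phi_t\otimes\phi_t$ has Hilbert–Schmidt norm $\|v\|_{K_i}$.

The sum in (2) is the trace of $O$ composed with multiplication by $V$. It is therefore at most $\|V\|_\infty$ times the trace norm of $O$.

Let $\Pi$ be the projection onto the orthogonal complement of $\{\phi_t:t\in A\}$. The operator $\Pi O\Pi$ has trace norm at most $\sum_{t\notin A}|v_t|$. The operator $O-\Pi O\Pi$ has rank at most $2|A|$ and Hilbert–Schmidt norm at most $\|v\|_{K_i}$. This proves (2).

**Step 2: a piecewise affine substitute.** Smoothing $u$ itself would introduce an error proportional to $D$. Instead, let $u_t$ be the affine function tangent to $u$ at $z_t$. Let $U(z)=u_{t'}(z)$, where $z_{t'}$ is a point nearest to $z$, with ties broken by index.

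Fix $t$. Let $[w]$ be the maximum of $|\langle e,w\rangle|$ over the unit vectors $e$ parallel to one of the nonzero vectors
$$z_{t'}-z_t,\qquad\nabla u(z_{t'})-\nabla u(z_t),\qquad\nabla u(z_t)\qquad(t'\le n).$$
There are at most $2n+1$ such directions. Hence $\mathbb E[g]^2\le C\ell$ and $\mathbb P([g]>x)\le(4n+2)e^{-x^2/2}$.

If $z_{t'}$ is nearest to $z_t+w$, then $\|z_{t'}-z_t\|^2\le2\langle z_{t'}-z_t,w\rangle$, so $\|z_{t'}-z_t\|\le2[w]$. Consequently,
$$|U(z_t+w)-u_t(z_t+w)|\le\tfrac H2\|z_{t'}-z_t\|^2+H\|z_{t'}-z_t\|\,[w]\le4H[w]^2. \tag{3}$$

**Step 3: telescoping.** Put $V_s=U$, and $V_i=U-\mathsf S_{\sqrt3r_i}U$ for $i>s$. Then $\sum_{i=s}^{i_*}\mathsf S_{r_i}V_i=\mathsf S_{r_*}U$. Smoothing preserves affine functions, so (3) gives
$$|\mathsf S_{r_*}U(z_t)-u(z_t)|\le CH\ell r_*^2,\qquad|V_i(z_t+r_ig)|\le CHr_i^2\big([g]^2+\ell\big).$$
For $i=s$ we also used $|u|\le Hh^2$ and $\|\nabla u\|\le2Hh$. The latter follows from the two hypotheses on $u$.

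Clip $V_i$ at $\pm C'Hr_i^2\ell$. If $C'$ is a large enough constant, the tail bound for $[g]$ shows that this changes $\mathsf S_{r_i}V_i(z_t)$ by at most $Hr_i^2r_*^2$. Apply (2) to the clipped functions and sum over $i$. ∎

**Lemma 9 (Size of a Gaussian field).** *Let $G$ be the centered Gaussian field on $\mathbb R^D$ with covariance $\exp(-\|z-z'\|^2/4)$. For $\varrho\ge1$, let $\|G\|_{\varrho}$ be the supremum of $|G|+\|\nabla G\|+\|\nabla^2G\|$ over the ball of radius $\varrho$. Then $\mathbb E\|G\|_\varrho^2\le CD\log(2\varrho)$.*

*Proof.* The spectral measure of $G$ is $N(0,\mathrm{Id}/2)$. For $p=0,1,2$ and unit vectors $e$, the process $(z,e)\mapsto\partial_e^pG(z)$ therefore has variance at most $C$. Its increments have standard deviation at most $C(\|z-z'\|+\|e-e'\|)$. Neither constant depends on $D$. The covering numbers of the index set at radius $x\le C$ are thus at most $(C\varrho/x)^{2D}$. Dudley's entropy bound and Gaussian concentration give the claim. ∎

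## C Proof of Theorem 1

Suppose that a subquadratic method is successful in time $T<\ell^{-17}\inf_{1\le k\le\kappa}\Phi_{\ell^3}(k)$. We may assume that it respects its limits on time and calls for every sequence of answers. We pad it with uninformative dummy steps so that it takes exactly $n\le d^2/\ell^2$ steps.

We construct a random function and an oracle, neither depending on the method's seed, against which every fixed seed fails. Below, $o(1)$ denotes quantities that tend to zero as $d\to\infty$, uniformly in all other parameters. Recall that $\ell\ge\log d$.

**Step 1: normalization and levels.** Let $\beta\in(0,1/4)$ be a small universal constant and $\varepsilon_0=\beta^2/100$. Our functions will be $C_1$-smooth and $\nu^2/2$-strongly convex, with a minimizer of norm at most $1/\nu$, where $C_1$ is universal. Choose $\nu=2^{-S}$ so that
$$1\le\nu^2\kappa\varepsilon_0/C_1<4.$$
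Then $x\mapsto(\varepsilon/\varepsilon_0)\,f\big(x\sqrt{\varepsilon_0L/(C_1\varepsilon)}\big)$ belongs to $\mathcal F$. We may therefore work at accuracy $\varepsilon_0$, with all bias bounds and noise levels multiplied by $\varepsilon_0/\varepsilon$. Note that $S+2\le\ell$.

For $s=0,\dots,S$ put $h_s=2^{-s}$ and $k_s=(h_s/\nu)^2\in[1,\kappa]$. Since $T<\ell^{-17}\Phi_{\ell^3}(k_s)$, there is $j_s\in[1,k_s]$ with
$$T<\ell^{-17}dj_s\,\bar c\big(\ell^3\delta_*\sqrt{j_sk_s}\big).$$
Define
$$\Delta_s=\ell^2\nu h_s\sqrt{j_s/d},\qquad\lambda_s=\ell^{-3}\nu\sqrt{j_s}/h_s\le\ell^{-3},\qquad N_s=\ell^{-17}dj_s .$$
In the original units, $\Delta_s\le\ell^3\delta_*\sqrt{j_sk_s}$. Let $(\delta_t,\sigma_t)$ be the error levels of call $t$. A call with $\delta_t\le\Delta_s$ costs at least $\bar c(\Delta_s)\min\{1,\Delta_s^2/\sigma_t^2\}$, and $\bar c$ is non-increasing. So on every run,
$$\sum_{t:\ \delta_t\le\Delta_s}\min\{1,\Delta_s^2/\sigma_t^2\}\le N_s. \tag{4}$$
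Note that $j_S=1$. We give the extra index $S+1$ the same values of $h,j,\Delta,N$ as $S$.

**Step 2: the function.** Let $W$ be a $\lfloor d/2\rfloor\times d$ matrix with independent $N(0,1/d)$ entries, conditioned on $\|W\|\le2$. The conditioning event has probability at least $1/2$. Put $Mx=(Wx,\nu x)\in\mathbb R^D$, so that $D\le2d$ and $\nu^2\mathrm{Id}\preceq M^\top M\preceq5\,\mathrm{Id}$.

We first make the quadratic $Q_0(x)=\frac12\|Mx\|^2$ uninformative far from the origin. Fix a smooth convex function $\eta\ge0$ with $\eta(v)=\max\{v,0\}$ for $|v|\ge1$. Set
$$q(x)=4\|x\|^2-5\nu^{-2},\qquad Q=Q_0+\nu^{-2}\eta\big(\nu^2(q-Q_0)\big).$$
Then $Q\ge Q_0$. Moreover, $Q=Q_0$ for $\|x\|\le1/\nu$ and $Q=q$ for $\|x\|\ge2/\nu$. In particular, $|Q-q|\le C\nu^{-2}$ everywhere.

The Hessian of $Q$ is a convex combination of $M^\top M$ and $8\,\mathrm{Id}$, plus the term $\nu^2\eta''\,(\nabla q-\nabla Q_0)^{\otimes2}$, which is positive semidefinite and has norm at most $C$. Hence $M^\top M\preceq\nabla^2Q\preceq C\,\mathrm{Id}$.

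Let $\theta\sim N(0,\beta^2\mathrm{Id}_d/d)$, and let $G_{s,i}$ be copies of the field of Lemma 9. All of these are independent of each other and of $W$. Put
$$Z_s(z)=\frac{\lambda_s}{\sqrt d}\sum_{i=s}^{i_*}r_i^2\,G_{s,i}(z/r_i)\quad(0\le s\le S),\qquad Z_{S+1}=0,\qquad Z=\sum_sZ_s .$$
By Lemma 9 and Minkowski's inequality,
$$(\mathbb E\|Z\|_1^2)^{1/2}\le C\ell\cdot\ell^{-3}\cdot\ell^{3/2}=o(1),$$
where $\|\cdot\|_1$ is the norm of that lemma with $\varrho=1$.

Fix a smooth radial cutoff $\chi:\mathbb R^D\to[0,1]$ that equals $1$ for $\|z\|\le1/2$ and $0$ for $\|z\|\ge1$, with first two derivatives bounded by $C$. The hard function is
$$f(x)=Q(x)+\chi(Mx)\big(\nu\langle\theta,x\rangle+Z(Mx)\big).$$
With probability $1-o(1)$,
$$\|\theta\|\le2\beta,\qquad\|P_{\ker W}\theta\|^2\ge0.45\beta^2,\qquad\|Z\|_1\le\beta^2/100. \tag{5}$$
On this event, if $\beta$ is small enough, the second summand of $f$ has Hessian between $-\frac12M^\top M$ and $\frac12M^\top M$. So $f$ is $\nu^2/2$-strongly convex and $C_1$-smooth.

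Evaluating $f$ at $-P_{\ker W}\theta/\nu$ gives
$$f^*\le-\tfrac12\|P_{\ker W}\theta\|^2+\beta^2/100\le-0.21\beta^2. \tag{6}$$
Since $Q\ge0$, the minimizer has $\chi(Mx^*)>0$, and hence $\|x^*\|\le1/\nu$.

**Step 3: the oracle.** We describe an ideal process, and show in Step 4 that an admissible oracle reproduces it with probability $1-o(1)$. The process keeps a private *record* of linear measurements of the Gaussian variables. It also keeps a subspace $E_t\subseteq\mathbb R^d$, initially $\{0\}$.

Let $\tau=e^{-2\ell}$ and $\varsigma_t=\max\{\sigma_t,\tau\}$, and let $\zeta_t$ be independent standard Gaussians. For the $t$-th point $x_t$, put $z_t=Mx_t$ and $\chi_t=\chi(z_t)$. Call $t$ *active* if $\chi_t>0$. At an inactive call, record $\zeta_t$, keep the subspace, and answer $y_t=Q(x_t)+\varsigma_t\zeta_t$.

Let $\pi^s_i$ be the functions of Lemma 7 at scale $h_s$, built from the active points in their order of arrival. For active $t$, define
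$$\bar x_t^s=\sum_{i\le t}\pi_i^s(z_t)\,x_i\quad(0\le s\le S),\qquad\bar x_t^{-1}=0,\qquad\bar x_t^{S+1}=x_t,$$
$$D_t^s=\nu(\bar x_t^s-\bar x_t^{s-1}),\qquad X_t^s=\langle\theta,D_t^s\rangle+Z_s(z_t)\qquad(0\le s\le S+1).$$
Then $f(x_t)=Q(x_t)+\chi_t\sum_sX_t^s$. Let $A_s$ be the set of active $t$ with $\delta_t\le\Delta_s$. An active call is processed in four stages.

1. If $t\in A_S$ and $\sigma_t\le\Delta_S$, add the vector $D_t^{S+1}$ to the subspace.
2. While some difference $u$ of two points among $0$ and the active points so far has distance greater than $10\|Wu\|$ from the subspace, add $u$ to it, using a fixed rule to choose $u$. Call the result $E_t$, and record $P_{E_t}\theta$. Let $\mathcal G_t$ be generated by $W$ and the record at this moment.
3. Record $Y_t=\sum_{s:\,t\in A_s}X_t^s+\varsigma_t\zeta_t/\chi_t$.
4. Answer $y_t=Q(x_t)+\chi_tY_t+\chi_t\sum_{s:\,t\notin A_s}\mathbb E[X_t^s\mid\mathcal G_t]$.

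After stage 2, all active $i,i'\le t$ satisfy
$$\|P_{E_t^\perp}(x_i-x_{i'})\|\le10\|z_i-z_{i'}\|,\qquad\|P_{E_t^\perp}x_i\|\le10\|z_i\|\le10. \tag{7}$$

Given $W$, each recorded quantity is a linear functional of the Gaussian variables, chosen as a function of the earlier record. By induction, the conditional law given $W$ and the record is Gaussian. Its covariance is the one obtained if the same functionals are fixed in advance. In particular, conditional variances are at most the unconditional ones.

**Step 4: the answers are admissible.** By (7) and Lemma 7, $\|P_{E_t^\perp}D_t^s\|\le30\nu h_s$. The standard deviation of $Z_s$ at a fixed point is at most $2\lambda_sh_s^2/\sqrt d$. Since $P_{E_t}\theta$ has been recorded, the conditional standard deviation of $X_t^s$ given $\mathcal G_t$ is at most
$$C\nu h_s\sqrt{j_s/d}=C\Delta_s/\ell^2. \tag{8}$$
For active $t$,
$$y_t-f(x_t)-\varsigma_t\zeta_t=-\chi_t\sum_{s:\ \Delta_s<\delta_t}\big(X_t^s-\mathbb E[X_t^s\mid\mathcal G_t]\big). \tag{9}$$
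Given $\mathcal G_t$, this is a centered Gaussian with standard deviation at most $C\delta_t/\ell$.

Write $\varsigma_t\zeta_t$ as the simulator's own noise plus an independent Gaussian supplied by the oracle. The latter is nonzero only if $\sigma_t<\tau$. In that case the precision assumption gives $\delta_t\ge\varepsilon_0e^{-\ell}\ge\ell\tau$.

So, at active and inactive calls alike, the total bias exceeds $\delta_t$ with probability at most $2e^{-\ell^2/C}$. The actual oracle follows the ideal process until this happens, and uses zero bias from then on. It is admissible, and it agrees with the ideal process with probability $1-o(1)$. We analyze the ideal process from now on.

**Step 5: few flat directions are found.** Write $y_t=q(x_t)+m_t+\varsigma_t\zeta_t$. The quantities $q(x_t)$ and $\varsigma_t$ are functions of the earlier answers, and $\zeta_t$ is independent of $W$, $m_t$ and those answers. Step 2, (8) and (9) give $\mathbb Em_t^2\le e^{C\ell}$.

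The chain rule, the capacity bound for the Gaussian channel and Jensen's inequality bound the mutual information:
$$I(W;y_1,\dots,y_n)\le\tfrac n2\log(1+e^{C\ell}/\tau^2)\le Cd^2/\ell. \tag{10}$$

Let $m=\lceil d/400\rceil$. Let $\mathcal B$ be the event that some differences $u_1,\dots,u_m$ of points in $\{0,x_1,\dots,x_n\}$ satisfy
$$\operatorname{dist}\big(u_i,\operatorname{span}(u_1,\dots,u_{i-1})\big)>10\|Wu_i\|\qquad\text{for all }i\le m.$$
First take fixed vectors $u_i$ and an unconditioned $W$. Given $Wu_1,\dots,Wu_{i-1}$, the vector $Wu_i$ is Gaussian with covariance $\varrho_i^2\mathrm{Id}/d$, where $\varrho_i$ is the distance above. By Anderson's inequality and a Chernoff bound, the $i$-th condition has conditional probability at most
$$\mathbb P\big(\chi^2_{\lfloor d/2\rfloor}\le d/100\big)\le e^{-d/3}.$$
If $W$ were independent of the answers, $\mathcal B$ would therefore have probability at most
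$$2(n+1)^{2m}e^{-md/3}\le e^{-d^2/C}.$$
Data processing for relative entropy and (10) now give
$$\mathbb P(\mathcal B)\le\frac{Cd^2/\ell+\log2}{d^2/C}=o(1).$$
Outside $\mathcal B$, stage 2 adds fewer than $m$ vectors in total. By (4), stage 1 adds at most $N_S=d\ell^{-17}$. Hence
$$\mathbb E\dim E_n\le d\,\big(1/400+o(1)\big). \tag{11}$$

**Step 6: little else is learned about $\theta$.** Fix $W$ and the final record, and put $P=P_{E_n^\perp}$. Let $\mathbf D^s$ be the matrix whose rows are indexed by the active calls, with row $t$ equal to $D_t^s$ if $t\in A_s$ and to zero otherwise. Let $\mathbf D=\sum_s\mathbf D^s$.

Treat the recorded functionals as fixed, as Step 3 permits. The vector $(Y_t)$ is then $\mathbf D\theta$ plus an independent centered Gaussian vector. Its covariance $\Sigma$ satisfies
$$\|v\|_\Sigma^2\ \ge\ \sum_{s=0}^S\frac{\lambda_s^2}d\sum_{i=s}^{i_*}r_i^4\,\|v\mathbf 1_{A_s}\|_{K_i}^2+\sum_t\varsigma_t^2v_t^2. \tag{12}$$
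The conditional covariance of $\theta$ is
$$\frac{\beta^2}d\,P(\mathrm{Id}+\mathcal J)^{-1}P\ \succeq\ \frac{\beta^2}d\,(P-\mathcal J),\qquad\mathcal J=\frac{\beta^2}d\,P\mathbf D^\top\Sigma^{-1}\mathbf DP. \tag{13}$$
We claim that $\operatorname{tr}\mathcal J\le Cd/\ell$.

Let $g\sim N(0,\mathrm{Id}_d)$ be an auxiliary vector, so that $\operatorname{tr}\mathcal J=\frac{\beta^2}d\,\mathbb E_g\|\mathbf DPg\|_{\Sigma^{-1}}^2$. Assign the value $w_i=\nu\langle Pg,x_i\rangle$ to each active point $z_i$, and the value $0$ to the origin. Let $\mathrm{Lip}$ be the Lipschitz constant of this finite assignment. By (7), each difference quotient is Gaussian with standard deviation at most $10\nu$. Thus
$$\mathbb E_g\mathrm{Lip}^2\le C\nu^2\ell. \tag{14}$$

Define functions on $\mathbb R^D$ by
$$u^0=\sum_i\pi_i^0\,w_i,\qquad u^s=\sum_{i,i'}\pi_i^s\,\pi_{i'}^{s-1}\,(w_i-w_{i'})\quad(1\le s\le S).$$
Property 2 of Lemma 7 gives $u^s(z_t)=\langle Pg,D_t^s\rangle$. A term of the double sum vanishes identically unless $\|z_i-z_{i'}\|\le3h_s$, and $|w_i|\le\mathrm{Lip}$ for all $i$. By property 3, $u^s$ therefore satisfies the hypotheses of Lemma 8 with $h=h_s$ and
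$$H=C\ell^2\,\mathrm{Lip}/h_s.$$

Apply Lemma 8 to the points of $A_s$, with $A=\{t\in A_s:\sigma_t\le\Delta_s\}$. By (4),
$$|A|\le N_s,\qquad\sum_{t\in A_s\setminus A}\sigma_t^{-2}\le N_s/\Delta_s^2.$$
Cauchy–Schwarz and (12) give, for every $v$,
$$|\langle v,\mathbf D^sPg\rangle|\le CH\ell\Big(\frac{\sqrt{N_s\ell d}}{\lambda_s}+\frac{h_s^2\sqrt{N_s}}{\Delta_s}+\frac{r_*^2\sqrt n}\tau\Big)\|v\|_\Sigma .$$
The first term in parentheses equals $\ell^{-5}dh_s/\nu$. The second equals $\ell^{-21/2}dh_s/\nu$. The third is at most $e^{-\ell}$. Taking the supremum over $v$, we obtain
$$\|\mathbf D^sPg\|_{\Sigma^{-1}}\le C\ell^{-2}\,d\,\mathrm{Lip}/\nu. \tag{15}$$

It remains to treat $s=S+1$. By stage 1, the entries of $\mathbf D^{S+1}Pg$ with $\sigma_t\le\Delta_S$ vanish. The other entries are at most $h_S\mathrm{Lip}$ in absolute value. By (4) and (12), the $\Sigma^{-1}$-norm of this vector is at most $h_S\mathrm{Lip}\sqrt{N_S}/\Delta_S$, so (15) holds here too.

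Summing (15) over at most $\ell$ values of $s$ and using (14), we get
$$\mathbb E_g\|\mathbf DPg\|^2_{\Sigma^{-1}}\le Cd^2/\ell.$$
This proves the claim.

**Step 7: conclusion.** Let $\bar\theta$ be the conditional mean of $\theta$ given $W$ and the final record. By (11), (13) and the claim,
$$\mathbb E\|\bar\theta\|^2=\beta^2-\mathbb E\|\theta-\bar\theta\|^2\le\beta^2/300 .$$
Hence $\|\bar\theta\|^2\le\beta^2/10$ with probability at least $29/30$.

Let $\hat x$ be the output, and put $v=-\nu\chi(M\hat x)\,\hat x$. Then $\|v\|\le\min\{1,\|M\hat x\|\}$. On the event (5),
$$f(\hat x)\ \ge\ \tfrac12\|v\|^2-\langle\theta,v\rangle-\beta^2/100\ \ge\ -\tfrac12\|\bar\theta\|^2-\langle\theta-\bar\theta,v\rangle-\beta^2/100 .$$
The vector $v$ is determined by $W$ and the record. So $\langle\theta-\bar\theta,v\rangle$ is conditionally a centered Gaussian of variance at most $\beta^2/d$.

With probability at least $29/30-o(1)$, we therefore have $f(\hat x)\ge-0.1\beta^2$, which exceeds $f^*+\varepsilon_0$ by (6). This holds for every seed. It contradicts success with probability $2/3$ on the event (5). ∎

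## D Proofs of the remaining statements

We use one external lower bound. Dorn et al. [4, Thm. 2.1 and Cor. 2.4] prove that, if $\varepsilon\le LR^2/32$, every randomized method that succeeds on $\mathcal F$ with probability $2/3$ from exact values makes at least
$$\frac d{4096}\min\{d,\sqrt\kappa\} \tag{16}$$
calls. The bound holds for every menu, because zero bias is admissible and a method can add Gaussian noise itself.

**Proof of Proposition 3.** For case 1, let $k<\sqrt\kappa$ and $\Delta=a\delta_*\sqrt k$. We may assume that $\Phi_a(k)<\infty$. A simulator attaining $\bar c(\Delta)$ has $\delta\le\Delta<a\kappa^{1/4}\delta_*$, so it has $\sigma\ge a\kappa^{1/2}\delta_*$.

For $1\le j\le\sqrt\kappa$, the level $\Delta'=a\delta_*\sqrt{j\sqrt\kappa}$ lies in $[\Delta,\sigma]$. Therefore
$$j\,\bar c(\Delta')\le jc\sigma^2/\Delta'^2\le c\sigma^2/\Delta^2=\bar c(\Delta).$$
Hence $\Phi_a(\sqrt\kappa)\le\Phi_a(k)$.

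For case 2, let $k\le\kappa$ and $j'\in[1,\kappa]$. Put $j=\max\{1,j'k/\kappa\}$, which lies in $[1,k]$. Then $\sqrt{j'\kappa}/\sqrt{jk}\ge j'/j\ge1$. The monotonicity assumption gives
$$j'\,\bar c(a\delta_*\sqrt{j'\kappa})\le j\,\bar c(a\delta_*\sqrt{jk}).$$
Hence $\Phi_a(\kappa)\le\Phi_a(k)$. ∎

**Proof of Corollary 4.** For $a\in\{a_0,\ell^3\}$ and $k\le\kappa$,
$$\Phi_a(k)=d\min\Big\{k,\ \frac{\delta_2^2}{a^2\delta_*^2k}\Big\}\quad\text{if }k\ge\frac{\delta_1^2}{a^2\delta_*^2},$$
and $\Phi_a(k)=\infty$ otherwise. This is at least $d\min\{\delta_1^2,\delta_2^2/\kappa\}/(a\delta_*)^2$, so Theorem 1 gives the lower bound. For the upper bound, apply Theorem 2 with $k=\delta_1^2/(a_0\delta_*)^2$ or with $k=\kappa$. ∎

**Proof of Corollary 5.** We first show that, for fixed $a$ and $k$, the minimum of $\Phi_a(k)$ over menus of $J$ levels is
$$d\,(a\delta_*)^{-\gamma}\,k^{1/\Gamma_J-\gamma/2}. \tag{17}$$
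Write the levels as $a\delta_*\sqrt{j_ik}$, with $j_1\le\dots\le j_J$, and put $j_{J+1}=\infty$ and $\Gamma_0=0$. Suppose that $\Phi_a(k)=\Lambda d\,(a\delta_*\sqrt k)^{-\gamma}$ is finite. Taking $j=1$ shows that $j_1\le1$ and $\Lambda\ge1$.

Every $j\in[1,k]$ with $j<j_{i+1}$ satisfies $j\le\Lambda j_i^{\gamma/2}$. Since $\Gamma_i=1+\frac\gamma2\Gamma_{i-1}$, induction gives $\min\{j_{i+1},k\}\le\Lambda^{\Gamma_i}$. For $i=J$ this is $\Lambda\ge k^{1/\Gamma_J}$. The choice $j_i=k^{\Gamma_{i-1}/\Gamma_J}$ attains equality, which proves (17).

The exponent of $k$ in (17) is nonpositive exactly when $\gamma\ge\gamma_J$. Theorem 2, with $k=\kappa$ or $k=\sqrt\kappa$, gives the two upper bounds.

For the lower bounds, a level below $\varepsilon e^{-\ell}$ costs more than the claimed time in a single call, so such levels may be removed. For $\gamma\ge\gamma_J$, Theorem 1 and (17) give the result.

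For $J=1$ and $\gamma<2$, Theorem 1 and (16) show that level $\delta$ requires $\tilde\Omega(d\max\{\sqrt\kappa,\delta^2/\delta_*^2\})$ calls. The product of this bound with $\delta^{-\gamma}$ is smallest at $\delta=\kappa^{1/4}\delta_*$, where it has the claimed value.

With all levels available, $\bar c(\Delta)=\Delta^{-\gamma}$. For $\gamma\ge1$, case 2 of Prop. 3 applies, and
$$\Phi_a(\kappa)=d\,(a\delta_*\sqrt\kappa)^{-\gamma}\,\kappa^{\max\{0,\,1-\gamma/2\}}.$$
The two theorems give the last assertion. ∎

**Proof of the remark after Corollary 5.** The proof of Theorem 1 uses success only on functions satisfying (5). In the original units, these lie within $C\kappa\varepsilon$ of a fixed quadratic. The oracle may answer every call with $\delta\ge C\kappa\varepsilon$ by that quadratic, and the method can simulate such answers itself. These calls therefore need not be counted toward the limit $d^2/\ell^2$.

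All the claimed lower bounds are at most $d^{1+\gamma/2}\varepsilon^{-\gamma}\kappa^{1+\gamma/2}$. Within this time, a method makes at most $Cd^{1+\gamma/2}\kappa^{1+3\gamma/2}$ other calls. This is at most $d^2/\ell^2$ under the stated condition. ∎

**Proof of Corollary 6.** Give the simulator price $1$. Then
$$\Phi_a(k)=d\max\Big\{k,\ \frac{\sigma^2}{a^2\delta_*^2k}\Big\}\quad\text{if }k\ge\frac{\delta^2}{a^2\delta_*^2},$$
and $\Phi_a(k)=\infty$ otherwise. The upper bound follows from Theorem 2 with
$$k=\min\Big\{\kappa,\ \max\Big\{\sqrt\kappa,\ \frac{\delta^2}{a_0^2\delta_*^2},\ \frac\sigma{\delta_*}\Big\}\Big\}.$$

If $\max\{\delta,\sigma\}<\delta_*$, then $\mathcal N\le Cd\sqrt\kappa$, and (16) is the lower bound. Otherwise the precision assumption of Theorem 1 holds. For every $k\le\kappa$,
$$\Phi_a(k)\ \ge\ d\max\Big\{\frac{\delta^2}{a^2\delta_*^2},\ \frac\sigma{a\delta_*},\ \frac{\sigma^2}{a^2\delta_*^2\kappa}\Big\}.$$
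So a successful method either makes more than $d^2/\ell^2$ calls, or needs the last three terms of $\mathcal N$ up to logarithms. Combining this with (16) completes the proof. ∎
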